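# The Price of Stability: A One-Row Criterion and a Sharp Threshold for Dynamic Network Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings of a dynamic network can be compared across nodes and across time only when they are cross-sectionally and longitudinally stable. These properties have been verified for particular spectral methods on networks whose unfolded probability matrix has bounded rank. We determine when any method can have them. For dynamic stochastic block models with arbitrary community dynamics over $n^{o(1)}$ snapshots, a stable embedding that preserves the communities exists if and only if one adjacency row, stripped of its node and time labels, suffices to estimate its own expectation. The two directions match up to a factor $1+\varepsilon$ in the degree. When each node redraws its community $H$ times on average, the criterion gives a sharp threshold at degree proportional to $\log H$, with an explicit constant. Below it, in the planted partition model, every stable embedding collapses to a point, although each snapshot can be estimated consistently. Above it, a new polynomial time embedding succeeds. Unfolded adjacency and Laplacian embeddings are exponentially far from this limit, and stable streaming embeddings need logarithmic degree even for two snapshots.

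## 1 Introduction

A dynamic node embedding assigns a point to every node in every snapshot of an evolving network. To cluster these points jointly, or to read a displacement as a change in behavior, one needs two guarantees formulated by Gallagher, Jones and Rubin-Delanchy [7]. *Cross-sectional stability* asks that two nodes with the same connection probabilities at one time receive the same position. *Longitudinal stability* asks that a node with the same connection probabilities at two times stay in place.

Gallagher et al. prove both properties for unfolded adjacency spectral embedding (UASE). Ezoe, Matsumoto and Hisano [6] obtain analogous guarantees for unfolded Laplacian spectral embedding (ULSE). They also identify a gap in an argument [5] that unfolding stabilizes every embedding, and report that several deep temporal models are unstable. Their theory fixes the number of snapshots and the number of community trajectories. When nodes switch communities independently over a long period, both the number of trajectories and the rank of the unfolded matrix diverge.

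This leaves a basic question. For which networks does a stable and informative embedding exist at all, and is unfolding the right way to obtain one?

We answer it by showing that the two conditions together force *anonymity*. The position of a node could equally have been computed from a fresh copy of its adjacency row, submitted by another node at another time. A stable embedding may learn from the whole network, but it cannot exploit the time stamp or the history of the row it is placing. We then show that this is the only obstruction.

Our contributions are as follows.

- We give a necessary and sufficient condition for stable embedding of block models with arbitrary dynamics (Theorem 1). Necessity covers all algorithms and all metric spaces. Sufficiency is attained by a new method, Anonymous Row Embedding (ARE).
- For Markov community dynamics we locate the threshold, including its constant (Theorem 2).
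- We prove that UASE and both variants of ULSE, in any dimension, are dominated by noise at degrees exponentially larger than this threshold (Proposition 1).
- We prove that at small logarithmic degree no stable streaming embedding can separate newly formed communities of equal expected degree (Proposition 2).

## 2 Problem Setup and Stability Requirements

### 2.1 Dynamic Network Embedding Setup

We observe $T=T_n$ undirected snapshots $\mathbf A=(\mathbf A^{(1)},\dots,\mathbf A^{(T)})$ on the node set $[n]$. The entries $\mathbf A^{(t)}_{ij}\sim\mathrm{Bernoulli}(\mathbf P^{(t)}_{ij})$, $i\le j$, are independent. Fix $b\in(0,1)$, and let $\mathcal P$ be the set of all sequences $\mathbf P$ of $T$ symmetric matrices with entries in $[b\rho,\rho]$. We call $D=n\rho$ the degree and assume throughout that
$$D\to\infty,\qquad n\rho^2\to0 .$$
A denser network can be brought into this range by deleting edges at random. Implied constants depend only on parameters declared fixed.

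A *site* is a pair $a=(i,t)$, and its *profile* is $\theta_a=\rho^{-1}\mathbf P^{(t)}_{i:}\in[b,1]^n$. We write $\|v\|_n^2=n^{-1}\sum_jv_j^2$, and variances of vectors refer to this norm. The product law on $\{0,1\}^n$ with mean $p$ is $\mathrm{Ber}(p)$.

An *embedding* is a possibly randomized map from $\mathbf A$ to points $\hat Y_a$ of a metric space. Set
$$\Delta(a,r)=\min\{1,\operatorname{dist}(\hat Y_a,\hat Y_r)\}.$$
We write $\Delta_{\mathbf A}$ when the input needs to be shown.

### 2.2 Stability Conditions

Two sites are *matched* if they have the same profile and share either their time or their node. These are the cross-sectional and longitudinal cases. We use three levels of stability, with all limits uniform over $\mathbf P\in\mathcal P$ and over the sites involved.

1. **Weakly stable:** $\mathbb E\Delta(a,r)-\mathbb E\Delta(a',r)\to0$ for matched $a,a'$ and every site $r$ at another node.
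2. **Stable:** $\mathbb E\Delta(a,a')\to0$ for matched $a,a'$.
3. **Strongly stable:** $\mathbb E\Delta(a,a')\to0$ whenever $\theta_a=\theta_{a'}$. Moreover, swapping $\hat Y_a$ and $\hat Y_{a'}$ changes their joint law with any fixed number of other positions by $o(1)$ in total variation.

Each level implies the previous one. The second is the row-wise form of the requirement in [6]. The first allows errors that do not vanish. The third adds the identical error distributions of [7] and an asymptotic form of the exchangeability in [5]. Our lower bounds assume only weak stability, and our construction is strongly stable.

Uniformity over $\mathcal P$ is essential to the lower bounds. It says that stability protects each individual node, including one that stays fixed while the network changes around it. The requirement in [5] likewise concerns every $\mathbf P$, and the population versions of UASE and ULSE-n2 satisfy both conditions for every $\mathbf P$. Our proofs use stability only at models that differ from the given one in the rows and columns of at most four nodes.

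### 2.3 Dynamic Stochastic Block Model (DSBM)

Fix $k$. We call $\mathbf P\in\mathcal P$ a *DSBM* if each snapshot is partitioned into at most $k$ communities on which the profile is constant. One community in one snapshot is a *cell*. Community sizes, block probabilities and memberships may change arbitrarily with time.

A constant embedding is stable, so we need a notion of success. Along a sequence of DSBMs, an embedding is *faithful* if there are sets $\mathcal V_n$, containing a fraction $1-o(1)$ of the sites, with two properties.

- **(F1)** $\mathbb E\Delta(a,r)\to0$ uniformly over $a,r\in\mathcal V_n$ in a common cell.
- **(F2)** For each fixed $u>0$, $\mathbb E\Delta(a,r)=\Omega(1)$ uniformly over $a,r\in\mathcal V_n$ with $\|\theta_a-\theta_r\|_n\ge u$.

It is *isometric* if, for some such sets, the stronger condition
$$\max_{a,r\in\mathcal V_n}\mathbb E\big|\Delta(a,r)-\|\theta_a-\theta_r\|_n\big|\to0$$
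holds.

Our main example is the *Markov model* of [8]. Fix a positive probability vector $\pi$ and a symmetric $\mathbf B\in[b,1]^{k\times k}$ with no constant row. Each node independently draws a label $z_i^{(1)}\sim\pi$. At each later step it redraws its label from $\pi$ with probability $\eta=\eta_n\in(0,1]$. Then $\mathbf P^{(t)}_{ij}=\rho\mathbf B_{z_i^{(t)}z_j^{(t)}}$. In this model we assume $T\le n$ and put
$$H=\eta T,\qquad \bar B_c=\sum_l\pi_l\mathbf B_{cl},\qquad \kappa_c=\sum_l\pi_l\mathbf B_{cl}\log\frac{\mathbf B_{cl}}{\bar B_c},\qquad\kappa=\min_c\kappa_c>0 .$$
A statement holds *for typical labels* if it holds, conditionally on the labels, along every sequence taken from certain sets of label configurations whose probability tends to one.

### 2.4 Unfolded Spectral Embeddings

Let $\mathbf D^{(t)}$ be the degree matrix of snapshot $t$. UASE, ULSE-n1 and ULSE-n2 all have the form
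$$\hat{\mathbf Y}^{(t)}=(\mathbf D^{(t)})^{-\alpha_1}\mathbf A^{(t)}(\mathbf D^{(t)})^{-\alpha_2}\,\mathbf X,\qquad\alpha_1,\alpha_2\in\{0,\tfrac12\},\tag{1}$$
with one data dependent matrix $\mathbf X\in\mathbb R^{n\times d}$. Indeed, the singular vectors of an unfolded matrix with blocks $\mathbf L^{(t)}$ satisfy $\mathbf V^{(t)}\boldsymbol\Sigma^{1/2}=\mathbf L^{(t)\top}\mathbf U\boldsymbol\Sigma^{-1/2}$, and the correction term of ULSE-n1 cancels the identity part of the Laplacian.

## 3 Anonymous Row Embedding

ARE learns one nonlinear map from a small fraction of the edges and applies it to every row. Besides $\rho,b,k$, it uses a slack $\varepsilon\in(0,1)$, a level $L>0$ and a dimension $d$. Put $\gamma=b\varepsilon/10$.

### 3.1 The Codebook

Send each edge independently to a training network $\mathbf A_0$ with probability $\gamma$. Let $x_a$ be the row of site $a$ formed by the remaining edges.

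In each snapshot of $\mathbf A_0$, delete the edges at nodes of degree above $2\gamma D$. Take a best rank $k$ approximation, divide by $\gamma\rho$, and clip the entries to $[b,1]$. The resulting rows $\hat\theta_a$ form the *codebook*.

### 3.2 The Decoder

To *add noise* to a binary vector, replace each coordinate independently, with probability $\gamma$, by a fresh $\mathrm{Bernoulli}(\rho)$ bit. Write $\mathsf N\phi(x)$ for the expectation of a function $\phi$ at the noisy version of $x$. Adding noise twice to $x\sim\mathrm{Ber}((1-\gamma)\rho\theta)$ gives $y\sim\mathrm{Ber}(p(\theta))$, where
$$p(\theta)_j=\rho\big[(1-\gamma)^3\theta_j+1-(1-\gamma)^2\big]\in[\gamma\rho,\rho].$$

For $S\subseteq[n]$, let $\hat m(y_S)$ be the posterior mean of $\hat\theta_a$ given $y_S$, computed as if $a$ were a uniform site and $y\sim\mathrm{Ber}(p(\hat\theta_a))$. Let $S_s$ contain each index independently with probability $s$. The decoder $f:\{0,1\}^n\to[b,1]^n$ is
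$$f(y)_j=\frac1\gamma\int_{1-\gamma}^1\mathbb E_{S_s}\,\hat m(y_{S_s\setminus\{j\}})_j\,ds .$$

### 3.3 The Gate

A decoder alone need not be stable, since two rows drawn from an unfamiliar profile can be decoded very differently. We therefore shrink the output toward zero unless it is insensitive to noise. Define
$$v=\mathsf N\|f\|_n^2-\|\mathsf Nf\|_n^2,\qquad\psi(u)=\min\Big\{1,\frac{\log(1+u)}L\Big\},\qquad h=\psi\Big(\log\frac1{\mathsf Nv}\Big)\,\mathsf N^2f,\tag{2}$$
with $\psi(\infty)=1$. Let $\boldsymbol\Gamma\in\mathbb R^{d\times n}$ have independent Gaussian entries of mean zero and variance $1/(nd)$. The output is
$$\hat Y_a=\boldsymbol\Gamma\,h(x_a).$$

The averages above are nested to bounded depth, and for the level $L$ used below $h$ is an $\mathcal O(n)$-Lipschitz function of them. Independent Monte Carlo estimates at each site therefore give the same guarantees in time polynomial in $n$, $T$ and $d$.

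## 4 Theoretical Guarantees

This section states the results and the lemmas behind them. Proofs are in the appendix.

### 4.1 The One-Row Criterion

Choose a site $a$ uniformly and draw $x\sim\mathrm{Ber}(s\rho\theta_a)$, where $0<s\le1$. The *one-row risk* of $\mathbf P$ is
$$R(s)=\mathbb E\big\|\theta_a-\mathbb E[\theta_a\mid x]\big\|_n^2 .$$
It is the error of an observer who knows $\mathbf P$ and sees one row, but is not told its node or its time. Put $c_b=b^3/72$.

**Theorem 1 (One-row criterion).** *Consider a sequence of DSBMs.*

*(a) Suppose $T=n^{o(1)}$ or $D\le c_b\log n$. If some weakly stable embedding, into any metric space, is faithful, then $R(1)\to0$.*

*(b) Fix $\varepsilon\in(0,1)$ and sequences $\bar R_n\to0$ and $d\to\infty$. Put $\zeta=\bar R_n+1/D+\rho$ and $L=\log\log\zeta^{-1/4}$. Then ARE is strongly stable, and it is isometric whenever $R(1-\varepsilon)\le\bar R_n$.*

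Part (b) places no restriction on $T$, and $d$ may grow arbitrarily slowly.

The criterion has a simple sufficient condition. Two profiles at squared distance $u$ give row laws with Hellinger affinity at most $e^{-sDu/8}$. There are at most $kT$ distinct profiles, so maximum likelihood has squared error at least $u$ with probability at most $kTe^{-sDu/8}$. Integrating,
$$R(s)\le\frac{8(1+\log kT)}{sD}.\tag{3}$$

**Corollary 1.** *If $\log T=o(D)$, one strongly stable embedding is isometric on every sequence of DSBMs.*

In the degree regime $D\gg\log n$ of [6], this allows polynomially many snapshots, with no condition on trajectories, spectral gaps or community sizes.

The proof of part (a) has three steps. We show that one modified row cannot be detected, use stability to transfer a position to such a row, and compare two sites that explain that row equally well. Lemmas 1–3 assume $D\le c_b\log n$ and a weakly stable embedding, and their error terms are uniform.

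Call a law on $\{0,1\}^n$ *sparse* if changing any coordinate from 0 to 1 multiplies the probability by at most $4\rho/b$. Every $\mathrm{Ber}(\rho\theta_a)$ is sparse.

**Lemma 1 (Hiding).** *Let $\mathbf P\in\mathcal P$ and let $i$ be a uniform node. In one or two prescribed snapshots, overwrite row and column $i$ by independent draws from a sparse law. The law of the network changes by $\mathcal O(n^{-1/4})$ in total variation.*

Write $\mathbf A[i,x]$ for $\mathbf A$ with row and column $i$ of the first snapshot overwritten by $x$. We call the site $(i,1)$ a *probe*.

**Lemma 2 (Anonymity).** *Let $\mathbf P\in\mathcal P$ and let $a,r$ be sites at different nodes. Let $i$ be uniform and $x\sim\mathrm{Ber}(\rho\theta_a)$, independently of each other and of $\mathbf A$. Then*
$$\mathbb E\Delta_{\mathbf A[i,x]}\big((i,1),r\big)=\mathbb E\Delta_{\mathbf A}(a,r)+o(1).$$

**Lemma 3 (Posterior resampling).** *In a DSBM, draw a cell from any prior, and let $a,r$ be independent uniform members of it. Draw $x\sim\mathrm{Ber}(\rho\theta_r)$, and then draw $r'$ from the posterior of $r$ given $x$, all independently of $\mathbf A$. Then*
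$$\mathbb E\Delta(r,r')\le2\,\mathbb E\Delta(a,r)+2\,\mathbb P[a=r]+o(1).$$

The proof of part (b) follows the three components of ARE. Let $e=(nT)^{-1}\sum_a\|\hat\theta_a-\theta_a\|_n^2$.

**Lemma 4 (Codebook).** *In every DSBM, $\mathbb Ee=\mathcal O(1/D)$.*

**Lemma 5 (Decoder).** *For a fixed codebook, a uniform site $a$ and $y\sim\mathrm{Ber}(p(\theta_a))$,*
$$\mathbb E\|f(y)-\theta_a\|_n^2=\mathcal O\big(R(1-\varepsilon)+e+\rho\big).$$

**Lemma 6 (Gate).** *Let $f:\{0,1\}^n\to[0,1]^n$ be arbitrary and define $h$ by (2). Let $x\sim\mathrm{Ber}(p)$ for any $p\in[0,\rho]^n$, and obtain $y$ by adding noise twice. There is a deterministic $\psi_*\in[0,1]$ with*
$$\mathbb E\big\|h(x)-\psi_*\,\mathbb Ef(y)\big\|_n\le\frac6{\gamma L},$$
*and $\psi_*=1$ whenever $\operatorname{Var}f(y)\le\exp(-e^L)$.*

Thus the gate makes any statistic concentrate under every row law, and preserves its mean under the laws where it was already highly concentrated.

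### 4.2 A Sharp Threshold for Markov Dynamics

**Theorem 2 (Sharp threshold).** *In the Markov model let $H\ge1$ and fix $\varepsilon\in(0,1)$. The following hold for typical labels.*

*(a) If $\kappa D\ge(1+\varepsilon)\log H$, then ARE with suitable parameters is strongly stable and isometric.*

*(b) If $\kappa D\le(1-\varepsilon)\log H$ and $D\le c_b\log n$, then no weakly stable embedding is faithful.*

*(c) Suppose $D\le c_b\log n$. Let $\mathcal K$ be a nonempty set of communities that have a common value of $\bar B_c$ and satisfy $\kappa_cD\le(1-\varepsilon)\log H$. Draw two independent uniform cells from $\mathcal K\times[T]$. Let $a,r$ be independent uniform members of the first, and $r'$ a uniform member of the second. Every weakly stable embedding satisfies*
$$\mathbb E\Delta(r,r')\le2\,\mathbb E\Delta(a,r)+o(1).$$

For $H\le n^{\kappa c_b}$ the second hypothesis in (b) follows from the first. In this range the threshold is therefore
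$$D=\kappa^{-1}\log H .$$
For larger $H\le n$, the theorem shows that the required degree is still $\Theta(\log H)$. Informally, a row carries $\kappa_cD$ nats of evidence for its own snapshot and must be told apart from about $H$ unrelated ones.

For two equal communities with edge probabilities $\rho p$ inside and $\rho q$ across,
$$\kappa=\frac p2\log\frac{2p}{p+q}+\frac q2\log\frac{2q}{p+q}.$$
Below the threshold, part (c) applies to both communities at once. A stable embedding has $\mathbb E\Delta(a,r)\to0$, so it sends almost all sites to within $o(1)$ of a single point.

This failure is caused by stability alone. By Lemma 4, the map $a\mapsto\hat\theta_a$ is isometric for every $T$ as soon as $D\to\infty$.

### 4.3 Limits of Spectral and Streaming Embeddings

Let $\boldsymbol\Pi$ be the orthogonal projection onto constant vectors, and $\boldsymbol\Pi_t$ the projection onto vectors constant on the communities at time $t$.

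**Proposition 1 (Unfolded spectral embeddings).** *In the Markov model, suppose all $\bar B_c$ are equal, $T\le\sqrt n$, and $\log^3n\le D=o(H)$. With probability tending to one, every embedding of the form (1) satisfies*
$$\sum_t\big\|(\boldsymbol\Pi_t-\boldsymbol\Pi)\hat{\mathbf Y}^{(t)}\big\|_F^2\le o(1)\sum_t\big\|(\mathbf I-\boldsymbol\Pi_t)\hat{\mathbf Y}^{(t)}\big\|_F^2,$$
*uniformly over $d$ and $\mathbf X$.*

The two sums are the scatter between and within communities. In this regime UASE and ULSE are therefore dominated by noise once $H\gg D$, whereas ARE succeeds up to $H=e^{(1-\varepsilon)\kappa D}$.

Call an embedding *streaming* if its positions at time $t$ depend only on $\mathbf A^{(1)},\dots,\mathbf A^{(t)}$ and an independent random seed. An example is a temporal neural network run forward with weights trained on other data.

**Proposition 2 (Streaming embeddings).** *In the Markov model, suppose $D\le c_b\log n$, $D(1-\eta)^{t-1}\to0$ and $\bar B_c=\bar B_{c'}$. Let $a,r$ be independent uniform members of the cell $(c,t)$, and $a',r'$ of the cell $(c',t)$. With expectations also taken over the labels, every weakly stable streaming embedding satisfies*
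$$\mathbb E\Delta(r,r')\le3\,\mathbb E\Delta(a,r)+\mathbb E\Delta(a',r')+o(1).$$

A stable streaming embedding thus merges the two communities. This already happens for $T=2$ and $\eta=1$, where Corollary 1 gives an offline solution at any diverging degree.

## 5 Related Work

The closest results are the stability theorems for UASE [7] and ULSE [6]. Ceccherini et al. [3] add node attributes. Corneck et al. [4] let the numbers of time bins and layers grow under a common low-dimensional factorization. Davis et al. [5] seek exact exchangeability for arbitrary embeddings of the unfolded matrix, and [6] shows that their permutation argument fails for undirected snapshots. These works analyze particular constructions. To our knowledge, no earlier work gives a lower bound on the degree needed by all stable embeddings, or a criterion for their existence. The detectability thresholds of Ghasemian et al. [8] concern the Markov model without a stability constraint.

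The one-row risk is the benchmark of Robbins's compound decision problem [18]. Requiring stability at nearby models plays the role of regularity in Hájek's theory of estimation [9]. The proof of Theorem 2 adapts random coding and soft covering arguments [10].

Stability resembles replicability [12], which asks for equal outputs on independent samples and can be costly in sample size [2, 11]. ARE loses only a factor $1+\varepsilon$ because it needs only nearby outputs and may shrink unfamiliar rows to zero. Lemma 6 uses the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen [17], in the logarithmic form exploited by Liu, van Handel and Verdú [14]. Lemma 5 combines averaged Bayes predictors [1], the area theorem of coding theory [16], and a $\chi^2$ comparison of channels [15].

## 6 Conclusion

Stable embedding of a dynamic block model is possible essentially when an anonymous row identifies its own profile. Under Markov dynamics the required degree is logarithmic in the number of community changes, while unfolded spectral embeddings need it to be at least linear.

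Three limitations remain. The error bound for ARE decays only like $1/\log\log(1/\zeta)$, so it settles the threshold without establishing practical accuracy. Necessity of the criterion is open when $T$ is polynomial in $n$ and $D$ lies between $c_b\log n$ and a large multiple of $\log n$. Finally, all edge probabilities are assumed to lie within a constant factor of each other.

# Appendix

## A Results Used from the Literature

We take $n$ large, so that $\rho\le1/2$. Besides standard scalar inequalities we use three results.

**Regularization** [13, Theorem 2.1]. Consider a graph with independent edges and adjacency matrix $\mathbf M$. Put $d_*=n\max_{ij}\mathbb E\mathbf M_{ij}$ and fix $q\ge1$. With probability at least $1-n^{-q}$, deleting the edges at any set of at most $10n/d_*$ nodes leaves a matrix $\mathbf M'$ with $\|\mathbf M'-\mathbb E\mathbf M\|_2=\mathcal O(\sqrt{d_*}+\sqrt{d'})$, where $d'$ is the remaining maximum degree. Loops change this norm by at most 1.

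**Reverse hypercontractivity** [17, Corollary 1.11]. On a finite product probability space, let $\mathsf T$ be the operator that resamples each coordinate independently with probability $\tau\in(0,1)$. Then $\mathbb E\log\mathsf T\phi\ge\tau^{-1}\log\mathbb E\phi^\tau$ for $\phi>0$, and hence for $\phi\ge0$ by a limit.

**Matrix Chernoff** [19, Theorem 1.1]. Let $\mathbf Z$ be a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $K$. With probability at least $1-2/n$, its eigenvalues lie between $\frac12\lambda_{\min}(\mathbb E\mathbf Z)-\mathcal O(K\log n)$ and $2\lambda_{\max}(\mathbb E\mathbf Z)+\mathcal O(K\log n)$.

## B Proof of Theorem 1(a)

**Proof of Lemma 1.** Let $\mu$ be the sparse law. Let $W_i$ be the density of the modified network, given $i$, with respect to the original.

If $x$ has $|x|$ ones, then $\mu(x)\le(4\rho/b)^{|x|}$. An original row equals $x$ with probability at least $(b\rho)^{|x|}e^{-2D}$. Each overwritten snapshot therefore contributes to $\mathbb EW_i^2$ a factor at most
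$$e^{2D}(1+16\rho/b^3)^n\le e^{18D/b^3}\le n^{1/4}.$$

For $i\ne i'$, the two rows in a snapshot are independent given their one shared entry. Every coordinate has $\mu$-mean at most $4\rho/b$. Conditioning on the shared entry, each overwritten snapshot contributes to $\mathbb EW_iW_{i'}$ a factor at most
$$\frac{(4\rho/b)^2}{b\rho}+\frac1{1-\rho}=1+\mathcal O(\rho).$$

The $\chi^2$ divergence of the mixture is thus $n^{-2}\sum_{i,i'}\mathbb EW_iW_{i'}-1=\mathcal O(n^{-1/2})$. Total variation is at most its square root. ∎

**Proof of Lemma 2.** Write $a=(j,t)$ and draw another independent uniform node $i'$. Except with probability $\mathcal O(1/n)$, the nodes $i,i',j$ and the node of $r$ are distinct. Define three models in $\mathcal P$.

- $\mathbf P_1$ is $\mathbf P$ with row and column $i$ at time 1 replaced by $\rho\theta_a$. It gives the law of $\mathbf A[i,x]$ conditional on $i$.
- $\mathbf P_2$ is $\mathbf P_1$ with row and column $i'$ at times 1 and $t$ replaced by $\rho\theta_a$.
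- $\mathbf P_3$ is $\mathbf P_2$ with all entries indexed by $\{i,i',j\}^2$ at times 1 and $t$ set to $\rho$.

In $\mathbf P_3$ the sites
$$(i,1),\quad(i',1),\quad(i',t),\quad(j,t)$$
have the same profile: it equals 1 on $\{i,i',j\}$ and $\theta_a$ elsewhere. Consecutive sites in this list are matched or identical. Three applications of weak stability give
$$\mathbb E_{\mathbf P_3}\Delta\big((i,1),r\big)=\mathbb E_{\mathbf P_3}\Delta(a,r)+o(1).$$

The network laws under $\mathbf P_2$ and $\mathbf P_3$ differ by $\mathcal O(\rho)$ in total variation, so the same holds under $\mathbf P_2$. Average over $i'$ with $i$ fixed. By Lemma 1, this replaces $\mathbf P_2$ by $\mathbf P_1$ on both sides. Finally average over $i$. The statistic $\Delta(a,r)$ does not refer to $i$, so Lemma 1 replaces $\mathbf P_1$ by $\mathbf P$ on the right. ∎

**Proof of Lemma 3.** Write $\mu_r=\mathrm{Ber}(\rho\theta_r)$, and let $M$ be the marginal law of $x$. Given $(r,r')$, the law of $x$ is proportional to $\mu_r\mu_{r'}/M$. Changing a coordinate from 0 to 1 multiplies each factor of the numerator by at most $2\rho$, and the denominator by at least $b\rho$. This conditional law is therefore sparse.

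Apply Lemma 1 conditionally on $(r,r')$, and then the triangle inequality through the probe. Since $(x,r)$ and $(x,r')$ have the same law,
$$\mathbb E\Delta_{\mathbf A}(r,r')=\mathbb E\Delta_{\mathbf A[i,x]}(r,r')+o(1)\le2\,\mathbb E\Delta_{\mathbf A[i,x]}\big((i,1),r\big)+o(1).$$
Given $(a,r)$ with $a\ne r$, the two sites are at different nodes and $x\sim\mathrm{Ber}(\rho\theta_a)$. Lemma 2 now gives the claim. ∎

**Proof of Theorem 1(a).** If $T=n^{o(1)}$, then (3) gives $R(1)\to0$ along any subsequence with $D>c_b\log n$. We may therefore assume $D\le c_b\log n$.

Use Lemma 3 with prior proportional to cell size. Each of $a,r,r'$ is then a uniform site, and $\mathbb P[a=r]\le k/n$. By (F1), $\mathbb E\Delta(a,r)\to0$, and hence $\mathbb E\Delta(r,r')\to0$. The pair $(r,r')$ is independent of $\mathbf A$, so (F2) forces $\|\theta_r-\theta_{r'}\|_n\to0$ in probability. The sites $r,r'$ are independent and identically distributed given $x$. Hence $R(1)=\frac12\mathbb E\|\theta_r-\theta_{r'}\|_n^2\to0$. ∎

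## C Proof of Theorem 1(b)

**Proof of Lemma 4.** In one training snapshot, the expected number of nodes of degree above $2\gamma D$ is at most $ne^{-\gamma D/3}$. Markov's inequality and the regularization theorem show that, with probability $1-\mathcal O(1/D)$, the trimmed matrix is within $\mathcal O(\sqrt D)$ of $\gamma\mathbf P^{(t)}$ in spectral norm.

Since $\mathbf P^{(t)}$ has rank at most $k$, the rank $k$ approximation is within twice that distance, and its error has rank at most $2k$. Its squared Frobenius error is therefore $\mathcal O(D)$. Dividing by $(\gamma\rho n)^2$ gives $\mathcal O(1/D)$. Clipping does not increase the error, and bounds it by 1 on the exceptional event. Average over $t$. ∎

**Proof of Lemma 5.**

*Step 1: the noise costs less than the slack.* We claim that
$$\mathbb E\operatorname{Var}(\theta_a\mid S_s,y_{S_s})\le R(1-\varepsilon)\qquad\text{for }s\ge1-\gamma.\tag{4}$$

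Under any law for $a$, put $\bar\theta=\mathbb E\theta_{aj}\ge b$ and $w=\operatorname{Cov}(\theta_a,\theta_{aj})\in\mathbb R^n$. Regression on a single bit is linear. Observing a bit with success probability $u\theta_{aj}+u'$ therefore lowers the expected variance of $\theta_a$ by exactly
$$\frac{u^2\|w\|_n^2}{q(1-q)},\qquad q=u\bar\theta+u'.\tag{5}$$

Compare the bit used in $R(1-\varepsilon)$ with the bit $y_j$ revealed with probability $s$. The coefficient of $\|w\|_n^2$ is at most the left side below for the former, and at least the right side for the latter:
$$\frac{(1-\varepsilon)\rho}{\bar\theta(1-\rho)}\le\frac{(1-\gamma)^7\rho}{\bar\theta+2\gamma}.$$
This inequality holds for large $n$, because $(1-\gamma)^7\ge1-0.7\varepsilon$ and $(1-\varepsilon)(1+2\gamma/b)\le1-0.8\varepsilon$.

Now replace the first kind of observation by the second, one coordinate at a time. The coordinates are independent given $a$, so the comparison applies under the posterior given the other $n-1$ observations. No replacement increases the risk, which proves (4).

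*Step 2: the estimated codebook.* Let $\mu_a=\mathrm{Ber}(p(\theta_a))$ and $\hat\mu_a=\mathrm{Ber}(p(\hat\theta_a))$, with uniform mixtures $M$ and $\hat M$. Define
$$F(S)=\mathbb E\log\frac{\mu_a(y_S)}{M(y_S)},\qquad\hat F(S)=\mathbb E\log\frac{\mu_a(y_S)}{\hat M(y_S)}.$$
The relative entropy between bits with means $q,q'\in[\gamma\rho,\rho]$ is $\Theta((q-q')^2/\rho)$. The difference $\hat F(S)-F(S)$ is the relative entropy between the $S$-marginals of $M$ and $\hat M$. By joint convexity,
$$0\le\hat F(S)-F(S)=\mathcal O(De).\tag{6}$$

For $j\notin S$, the increment of $\hat F$ is the expected relative entropy between the true and the predicted law of $y_j$. Since $p(\cdot)$ is affine,
$$\hat F(S\cup\{j\})-\hat F(S)=\Theta(\rho)\,\mathbb E\big(\theta_{aj}-\hat m(y_S)_j\big)^2 .$$
In the same way, the increment of $F$ is $\Theta(\rho)\,\mathbb E\operatorname{Var}(\theta_{aj}\mid y_S)$.

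Every set function $G$ satisfies
$$\frac d{ds}\mathbb EG(S_s)=\sum_j\mathbb E\big[G(S_s\cup\{j\})-G(S_s\setminus\{j\})\big].$$
Applying this to $\hat F$ and using Jensen's inequality in the definition of $f$,
$$\mathbb E\hat F(S_1)-\mathbb E\hat F(S_{1-\gamma})\ge\Omega(D)\,\mathbb E\|f(y)-\theta_a\|_n^2 .$$
By the scalar form of (5), revealing $y_j$ lowers the variance of $\theta_{aj}$ by only $\mathcal O(\rho)$. The same formula applied to $F$, together with (4), therefore gives
$$\mathbb EF(S_1)-\mathbb EF(S_{1-\gamma})\le\mathcal O(D)\big(R(1-\varepsilon)+\rho\big).$$
Combining the last two displays with (6) proves the lemma. ∎

**Proof of Lemma 6.** Put $\tau=\gamma/2$. Let $x'$ be the noisy version of $x$, and $y$ that of $x'$. The law $\nu$ of $x'$ is a product with means in $[\gamma\rho,\rho]$.

*Step 1: two properties of the noise.* In coordinate $j$, the noise kernel dominates $\gamma\,\mathrm{Bernoulli}(\rho)$, and hence $\tau\nu_j$. It can thus be written as $(1-\tau)\mathsf K_j+\tau\nu_j$, where $\mathsf K_j$ is a Markov kernel carrying the law of $x_j$ to $\nu_j$. Consequently $\mathsf N=\mathsf K\mathsf T$, where $\mathsf K$ is the product of the $\mathsf K_j$ and $\mathsf T$ resamples each coordinate from $\nu$ with probability $\tau$.

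On mean zero functions in $L^2(\nu)$, the operator $\mathsf T$ has norm $1-\tau$. Jensen's inequality for $\mathsf K$, combined first with this bound and then with reverse hypercontractivity, gives
$$\operatorname{Var}\mathsf N\phi(x)\le(1-\tau)\operatorname{Var}\phi(x'),\tag{7}$$
$$\mathbb E\log\mathsf N\phi(x)\ge\tau^{-1}\log\mathbb E\phi(x')\qquad\text{for }0\le\phi\le1 .\tag{8}$$
In (8) we also used $\phi^\tau\ge\phi$. Both statements hold with $(x',y)$ in place of $(x,x')$.

*Step 2: the smoothed decoder.* Let $m=\mathbb Ev(x')=\mathbb E\operatorname{Var}(f(y)\mid x')$. Then $\operatorname{Var}f(y)=m+\operatorname{Var}\mathsf Nf(x')$, so (7) yields
$$m\le\operatorname{Var}f(y)\le m/\tau .$$
If $m=0$, then $f$ is constant and the lemma holds with $\psi_*=1$. Otherwise put $u=\log(1/m)$ and $\psi_*=\psi(u)$. If $\operatorname{Var}f(y)\le\exp(-e^L)$, then $u\ge e^L$ and $\psi_*=1$. Since $\mathsf N^2f(x)=\mathbb E[f(y)\mid x]$, in all cases
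$$\psi_*\,\mathbb E\big\|\mathsf N^2f(x)-\mathbb Ef(y)\big\|_n\le\frac uL\cdot\frac{e^{-u/2}}{\sqrt\tau}\le\frac1{\tau L}.$$

*Step 3: the gate concentrates.* Put $U=-\log\mathsf Nv(x)\ge0$. By (8), $\mathbb EU\le u/\tau$. By the definition of $m$, $\mathbb Ee^{u-U}=1$. Treating the cases $U\ge u$ and $U<u$ separately,
$$\big|\log(1+U)-\log(1+u)\big|\le\frac{1+U}{1+u}+e^{u-U}.$$
Thus $\mathbb E|\psi(U)-\psi_*|\le2/(\tau L)$. As $\|\mathsf N^2f\|_n\le1$, adding the bound of Step 2 gives $3/(\tau L)=6/(\gamma L)$. ∎

**Proof of Theorem 1(b).** Fix a bounded number of distinct sites. Their rows $x_a$ may be replaced by independent draws from $\mathrm{Ber}((1-\gamma)\rho\theta_a)$, independent of $\mathbf A_0$, at a cost of $o(1)$ in total variation. Indeed, making one entry independent of its training counterpart costs at most $\rho^2$, and there are $\mathcal O(n)$ such entries. Separating an entry shared by two rows costs at most $2\rho$, and there are $\mathcal O(1)$ of those. We work with the independent rows from now on.

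*Stability.* Let $\mathbf P\in\mathcal P$ be arbitrary and $\theta_a=\theta_{a'}$. Given $\mathbf A_0$, the map $h$ is fixed and $x_a,x_{a'}$ are independent with the same law. Swapping the two positions therefore leaves the joint law unchanged. Since $\mathbb E\|\boldsymbol\Gamma w\|\le\|w\|_n$, Lemma 6 gives $\mathbb E\Delta(a,a')\le12/(\gamma L)\to0$.

*Isometry.* Let $\mathrm{err}_a=\mathbb E[\|f(y)-\theta_a\|_n^2\mid\mathbf A_0]$ for an independent $y\sim\mathrm{Ber}(p(\theta_a))$. By Lemmas 4 and 5, the average of $\mathbb E\,\mathrm{err}_a$ over sites is $\mathcal O(\zeta)$. Hence
$$\mathcal V_n=\{a:\mathbb E\,\mathrm{err}_a\le\zeta^{1/2}\}$$
contains a fraction $1-o(1)$ of the sites.

For $a\in\mathcal V_n$, we have $\mathrm{err}_a\le\zeta^{1/4}=\exp(-e^L)$ with probability at least $1-\zeta^{1/4}$. On this event $\psi_*=1$, and the conditional mean of $f(y)$ is within $\zeta^{1/8}$ of $\theta_a$. Lemma 6 then gives $\mathbb E\|h(x_a)-\theta_a\|_n\to0$ uniformly on $\mathcal V_n$. Finally,
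$$\mathbb E\big|\|\boldsymbol\Gamma w\|-\|w\|_n\big|\le\sqrt{2/d}\,\|w\|_n$$
for fixed $w$. Applying this conditionally to $w=h(x_a)-h(x_r)$ completes the proof. ∎

## D Proof of Theorem 2

Write $\theta_\lambda=(\mathbf B_{cz_j^{(t)}})_{j\le n}$ for the profile of the cell $\lambda=(c,t)$. Since $T\le n$, Hoeffding's inequality shows that, with probability tending to one, all community proportions and all squared distances $\|\theta_\lambda-\theta_{\lambda'}\|_n^2$ are within $\mathcal O(\sqrt{\log n/n})$ of their means. Call such labels *regular*.

**Likelihood ratios.** Fix one of the values $\bar B_c$, call it $\bar B$, and put $\bar p=\rho\bar B$. Under the reference law $\mathbb Q$, the trajectories $z_j$ follow the model and the bits $x_j\sim\mathrm{Bernoulli}(\bar p)$ are independent of everything else. For $\lambda=(c,t)$ define
$$g_\lambda(z_j)=\frac{\mathbf B_{cz_j^{(t)}}}{\bar B}-1,\qquad w_\lambda(x_j,z_j)=1+\frac{x_j-\bar p}{1-\bar p}\,g_\lambda(z_j),\qquad W_\lambda=\prod_jw_\lambda(x_j,z_j).$$
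Then $W_\lambda\mathbb Q$ is the joint law of the labels and a row $x\sim\mathrm{Ber}(\rho\theta_\lambda)$. Call $\lambda$ *centered* if $\bar B_c=\bar B$, that is, if $\mathbb Eg_\lambda=0$.

Put $\ell=\lceil D/\eta\rceil$. Call two cells *far* if their times differ by at least $\ell$, and *near* otherwise. A node avoids redrawing for $\ell$ steps with probability at most $e^{-D}$. Bounded functions of a trajectory separated by such a gap therefore have covariance $\mathcal O(e^{-D})$.

The variable $(x_j-\bar p)/(1-\bar p)$ has mean zero and second and third moments $\mathcal O(\rho)$. Expanding the products, each coordinate contributes a factor $1+\mathcal O(\rho e^{-D})$ to each of the expectations in
$$\mathbb E_{\mathbb Q}W_\lambda W_{\lambda'}=1+o(1),\qquad\mathbb E_{\mathbb Q}W_\lambda W_{\lambda'}W_{\lambda''}=1+o(1).\tag{9}$$
The first identity requires $\lambda$ to be centered and far from $\lambda'$. The second requires three centered, pairwise far cells.

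Divide time into consecutive *blocks* of length $\lceil1/(\eta D)\rceil$. There are at most $HD+1$ blocks, and a node redraws inside a given block with probability at most $1/D$.

**Lemma 7 (Near cells).** *Let $\lambda=(c,t)$ be centered. Let $\tilde{\mathbb Q}$ be either $W_\lambda\mathbb Q$, or the normalization of $W_\lambda W_{\lambda'}\mathbb Q$ for a centered cell $\lambda'$ at time distance at least $2\ell$. Then, in $\tilde{\mathbb Q}$-probability and uniformly in $\lambda,\lambda'$,*
$$\max_{\sigma\text{ near }\lambda}\big|D^{-1}\log W_\sigma-\kappa_c+J(\lambda,\sigma)\big|\to0 .$$
*Here, with $\beta=\theta_{\lambda1}$ and $\beta'=\theta_{\sigma1}$,*
$$J(\lambda,\sigma)=\mathbb E\big[\beta\log(\beta/\beta')-\beta+\beta'\big]\ge\tfrac12\,\mathbb E\|\theta_\lambda-\theta_\sigma\|_n^2 .$$

*Proof.* The inequality for $J$ is Taylor's theorem on $(0,1]$.

Under $\tilde{\mathbb Q}$ the pairs $(x_j,z_j)$ are independent and identically distributed, each with bounded density relative to its $\mathbb Q$-law. In the first coordinate, $\log w_\sigma$ equals $\log(\beta'/\bar B)$ if $x_1=1$, and $-\rho(\beta'-\bar B)+\mathcal O(\rho^2)$ if $x_1=0$.

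Relative to the law of the trajectory, the event $x_1=0$ has weight $1+\mathcal O(\rho)$. The event $x_1=1$ has weight $\rho\beta$ for the first choice of $\tilde{\mathbb Q}$, and $\rho\beta(1+g_{\lambda'})(1+o(1))$ for the second. The factor $1+g_{\lambda'}$ has mean one and is separated from $(\beta,\beta')$ by a gap of at least $\ell$. In both cases, using $\mathbb E\beta=\bar B$,
$$\mathbb E_{\tilde{\mathbb Q}}\log w_\sigma=\rho\,\mathbb E\big[\beta\log(\beta'/\bar B)-\beta'+\bar B\big]+o(\rho)=\rho\big(\kappa_c-J(\lambda,\sigma)\big)+o(\rho).$$

For uniformity in $\sigma$, group the near cells by community and block, which gives $\mathcal O(D^2)$ groups. In each coordinate take the maximum and the minimum of $\log w_\sigma$ over a group. They agree unless the node redraws inside the block, so their means differ by $\mathcal O(\rho/D)$. Both are bounded and have second moment $\mathcal O(\rho)$. By Bernstein's inequality, their sums over coordinates are within $D^{2/3}$ of their means, except with probability $e^{-\Omega(D^{1/3})}$. These sums bracket every $\log W_\sigma$ in the group. A union bound over groups finishes the proof. ∎

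**Proof of (a).** It suffices to show that the hypothesis implies $\mathbb ER(1)\to0$, where the expectation is over labels. Indeed, applying this with $(1-\varepsilon/4)\rho$ in place of $\rho$ and $\varepsilon/2$ in place of $\varepsilon$ gives $\mathbb ER(1-\varepsilon/4)\to0$. Markov's inequality and Theorem 1(b), with $\bar R_n=\sqrt{\mathbb ER(1-\varepsilon/4)}$, then give the claim.

Estimate the cell of a row by maximum likelihood over the *grid* of cells whose time starts a block. Let the true cell be $\lambda=(c,t)$. Take $\bar B=\bar B_c$ and work under $W_\lambda\mathbb Q$.

The grid cell $\sigma_0$ with the same community and block has $J(\lambda,\sigma_0)=\mathcal O(1/D)$. By Lemma 7, $\log W_{\sigma_0}=\kappa_cD+o(D)$ in probability. By (9), the sum of $W_\sigma$ over far grid cells has mean $\mathcal O(HD)$. With probability tending to one, all far grid cells therefore satisfy
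$$\log W_\sigma\le\log H+2\log D\le\frac{\kappa_cD}{1+\varepsilon}+o(D).$$

Hence the maximizer $\hat\sigma$ is near $\lambda$ with probability tending to one, and Lemma 7 gives $J(\lambda,\hat\sigma)\to0$ in probability. By regularity, $\|\theta_{\hat\sigma}-\theta_\lambda\|_n\to0$ in probability, uniformly in $\lambda$. The loss is bounded, and each of the $kT$ cells has prior weight at most $1/T$. Thus $\mathbb ER(1)\to0$. ∎

**Proof of (c).** Let $\mathcal C=\mathcal K\times[T]$, and choose $\bar B$ so that all its cells are centered. Use the uniform prior on $\mathcal C$ in Lemma 3. Given the labels, the cells of $r$ and $r'$ in that lemma have joint law
$$m_z(\lambda,\lambda')=\frac1{|\mathcal C|}\,\mathbb E_{\mathbb Q}\Big[\frac{W_\lambda W_{\lambda'}}Z\,\Big|\,z\Big],\qquad Z=\sum_{\sigma\in\mathcal C}W_\sigma .$$
We show that $m_z$ is close to uniform on $\mathcal C^2$.

*Step 1: the average over labels.* The hypothesis gives $D=\mathcal O(\log H)$, so $\ell/T=\mathcal O(D/H)\to0$. All but a vanishing fraction of the pairs $(\lambda,\lambda')$ thus have time distance at least $2\ell$. Fix such a pair, and let $\tilde{\mathbb Q}$ be the normalization of $W_\lambda W_{\lambda'}\mathbb Q$.

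Apply Lemma 7 at both $\lambda$ and $\lambda'$. On an event $\mathcal E$ of $\tilde{\mathbb Q}$-probability $1-o(1)$, the cells near either of them contribute to $Z$ at most
$$4k\ell\,H^{1-\varepsilon}e^{o(D)}=o(T).$$
By (9), the remaining cells contribute at most $(1+o(1))|\mathcal C|$ in $\tilde{\mathbb Q}$-expectation. The Cauchy–Schwarz inequality gives
$$\mathbb E_{\tilde{\mathbb Q}}\frac1Z\ge\frac{\tilde{\mathbb Q}(\mathcal E)^2}{\mathbb E_{\tilde{\mathbb Q}}[Z\mathbf 1_{\mathcal E}]}\ge\frac{1-o(1)}{|\mathcal C|}.$$
Using (9) again, $\mathbb Em_z(\lambda,\lambda')\ge(1-o(1))|\mathcal C|^{-2}$ uniformly over these pairs. So $\mathbb Em_z$ is within $o(1)$ of uniform in total variation.

*Step 2: concentration over labels.* Write $m_z(\lambda,\lambda')$ as a sum over $x$, and change the trajectory of one node $j$. Each term with $x_j=0$ changes by a factor $1+\mathcal O(\rho)$. The terms with $x_j=1$ form an $\mathcal O(\rho)$ fraction of the sum, by the sparsity shown in the proof of Lemma 3. The whole sum therefore changes by a factor $1+\mathcal O(\rho)$.

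The Efron–Stein inequality now gives, for every pair,
$$\operatorname{Var}m_z(\lambda,\lambda')\le\mathcal O(n\rho^2)\,\mathbb E\big[m_z(\lambda,\lambda')^2\big].$$
Hence $\mathbb E|m_z-\mathbb Em_z|=o(\mathbb Em_z)$ uniformly over pairs. Summing over pairs, $m_z$ is within $o(1)$ of uniform for typical labels.

The pair $(r,r')$ of Lemma 3 is thus within $o(1)$, in total variation, of the independent pair in the theorem. Regular labels give $\mathbb P[a=r]=\mathcal O(1/n)$, and Lemma 3 yields (c). ∎

**Proof of (b).** Apply (c) with $\mathcal K=\{c\}$, where $\kappa_c=\kappa$. For regular labels, each of $a,r,r'$ has bounded density relative to a uniform site. For a faithful embedding, (F1) and (c) would then give $\mathbb E\Delta(r,r')\to0$.

However, the cells of $r$ and $r'$ are far with probability $1-o(1)$. In that case
$$\|\theta_r-\theta_{r'}\|_n^2=2\sum_l\pi_l(\mathbf B_{cl}-\bar B_c)^2+o(1),$$
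which is bounded away from zero. This contradicts (F2). ∎

## E Proof of Proposition 1

Let $\bar B$ be the common value of the $\bar B_c$, and put $\bar D=\bar BD$. Write
$$\mathbf P^{(t)}=\bar D\boldsymbol\Pi+\mathbf G_t,\qquad\mathbf A^{(t)}=\mathbf P^{(t)}+\mathbf E_t,\qquad\mathbf D^{(t)}=\bar D(\mathbf I+\mathbf S_t).$$
Call a family of matrices $(\mathbf Z_t)$ *negligible* if $\|\sum_t\mathbf Z_t^\top\mathbf Z_t\|_2=o(DT)$ with probability tending to one. This property is preserved by sums, by bounded left factors, and by a bounded right factor that does not depend on $t$. Matrices of norm $\mathcal O(\log n)$ are negligible, since $D\ge\log^3n$.

**Step 1: the signal is negligible.** The row of $\mathbf G_t$ at a node of the cell $\lambda$ is $\rho\bar B\,(g_\lambda(z_j))_j$, in the notation of Appendix D. The $n\times kT$ matrix $(g_\lambda(z_j))_{j,\lambda}$ has independent centered rows of squared length $\mathcal O(T)$. Their covariance has entries $\mathcal O((1-\eta)^{|s-t|})$ between times $s$ and $t$, and hence norm $\mathcal O(1/\eta)$. By matrix Chernoff, the matrix has squared norm $\mathcal O(n/\eta)$. Therefore
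$$\Big\|\sum_t\mathbf G_t^2\Big\|_2=\mathcal O(n\rho^2\cdot n/\eta)=\mathcal O(D^2T/H)=o(DT).$$
Condition on regular labels satisfying this bound. Then also $\|\mathbf G_t\|_2\le D$ and $\|\mathbf G_t\mathbf 1\|_\infty=\mathcal O(\rho\sqrt{n\log n})$.

**Step 2: the noise.** By Bernstein's inequality and the regularization theorem with no deletions, for each $t$,
$$\|\mathbf E_t\|_2=\mathcal O(\sqrt D),\qquad\|\mathbf E_t\mathbf 1\|_\infty=\mathcal O(\sqrt{D\log n}),\qquad\|\mathbf S_t\|_2=\mathcal O(\sqrt{\log n/D}),$$
except with probability $\mathcal O(n^{-10})$. When applying matrix Chernoff we replace a summand by zero on its exceptional event. This changes its mean by $\mathcal O(n^{-8})$.

Since $\mathbb E\mathbf E_t^2\succeq(bD/2)\mathbf I$ and $T\gg\log n$, matrix Chernoff gives
$$\sum_t\mathbf E_t^2\succeq\Omega(DT)\,\mathbf I.\tag{10}$$

Next let $\mathbf Z_t$ be either $\boldsymbol\Pi_t\mathbf E_t$ or $\mathbf G_t\operatorname{diag}(\mathbf E_t\mathbf 1)/\bar D$. In both cases $\|\mathbf Z_t\|_2^2=\mathcal O(D\log n)$. For fixed vectors,
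$$\mathbb E(u^\top\mathbf E_tw)^2\le2\rho\|u\|^2\|w\|^2 .$$
This gives $\mathbb E\|\mathbf Z_tw\|^2=\mathcal O(\rho)$ for unit $w$. In the first case, use that $\boldsymbol\Pi_t$ has rank at most $k$. In the second, each entry of $\mathbf Z_tw$ has the form $n^{-1}u^\top\mathbf E_t\mathbf 1$ with $\|u\|=\mathcal O(1)$. Matrix Chernoff now bounds $\|\sum_t\mathbf Z_t^\top\mathbf Z_t\|_2$ by $\mathcal O(\rho T+D\log^2n)$, so both families are negligible. The family $\mathbf G_t\mathbf S_t$ differs from the second by $\mathcal O(\log n)$ in norm, so it is negligible too.

**Step 3: the normalization.** After rescaling $\mathbf X$, we have $\hat{\mathbf Y}^{(t)}=\mathbf M_t\mathbf X$ with
$$\mathbf M_t=(\mathbf I+\mathbf S_t)^{-\alpha_1}\mathbf A^{(t)}(\mathbf I+\mathbf S_t)^{-\alpha_2}=\mathbf A^{(t)}-\alpha_1\mathbf S_t\mathbf P^{(t)}-\alpha_2\mathbf P^{(t)}\mathbf S_t+\mathcal O(\log n),$$
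where the error is in spectral norm. Use the identities $\bar D\mathbf S_t\boldsymbol\Pi=(\mathbf G_t+\mathbf E_t)\boldsymbol\Pi$ and $(\mathbf I-\boldsymbol\Pi)\boldsymbol\Pi=0$. By Steps 1 and 2,
$$(\mathbf I-\boldsymbol\Pi)\mathbf M_t=(\mathbf I-\boldsymbol\Pi)\mathbf E_t(\mathbf I-\alpha_1\boldsymbol\Pi)+\text{negligible}.$$

Since $\boldsymbol\Pi_t\mathbf E_t$ is negligible, it follows that $(\boldsymbol\Pi_t-\boldsymbol\Pi)\mathbf M_t$ is negligible, and that
$$(\mathbf I-\boldsymbol\Pi_t)\mathbf M_t=\mathbf E_t(\mathbf I-\alpha_1\boldsymbol\Pi)+\text{negligible}.$$
By (10) and $\mathbf I-\alpha_1\boldsymbol\Pi\succeq\frac12\mathbf I$, simultaneously for all vectors $w$,
$$\sum_t\|(\boldsymbol\Pi_t-\boldsymbol\Pi)\mathbf M_tw\|^2\le o(DT)\|w\|^2,\qquad\sum_t\|(\mathbf I-\boldsymbol\Pi_t)\mathbf M_tw\|^2\ge\Omega(DT)\|w\|^2 .$$
Summing over the columns of $\mathbf X$ proves the proposition. ∎

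## F Proof of Proposition 2

The hypotheses force $t\ge2$. Put $\omega=\mathbb E\Delta(a,r)$ and $\omega'=\mathbb E\Delta(a',r')$. Irregular labels and the events $a=r$ and $a'=r'$ have probability $o(1)$.

Place two probes at independent uniform nodes, with rows $x\sim\mathrm{Ber}(\rho\theta_{(c,t)})$ and $x'\sim\mathrm{Ber}(\rho\theta_{(c',t)})$ drawn independently given the labels. The order of overwriting matters only with probability $o(1)$. Let $s(c,c')$ be the expected value of $\Delta$ between the probes.

Apply Lemma 2 to the model that already contains the second probe, and then remove that probe by Lemma 1. This shows that the first probe has expected distance $\omega+o(1)$ from $r$. In the same way, the second has expected distance $\omega'+o(1)$ from $r'$. By Lemma 1, the two probes change $\mathbb E\Delta(r,r')$ by $o(1)$. The triangle inequality gives
$$\mathbb E\Delta(r,r')\le\omega+s(c,c')+\omega'+o(1).$$
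If both rows are instead drawn from the cell $(c,t)$, comparing both probes with $r$ gives $s(c,c)\le2\omega+o(1)$.

It remains to compare $s(c,c')$ with $s(c,c)$. A streaming embedding places the probes using only the first snapshot and its seed. Hence $s$ depends only on the joint law of the triples $(z_j^{(1)},x_j,x_j')$, $j\le n$. Once the later labels are averaged out, these triples are independent and identically distributed. For either choice of probes, each triple is within
$$\mathcal O\big(\rho^2+\rho(1-\eta)^{t-1}\big)$$
of $\pi\otimes\mathrm{Bernoulli}(\rho\bar B_c)^{\otimes2}$ in total variation, because $\bar B_c=\bar B_{c'}$. Summing over $j$ gives $o(1)$. Thus $s(c,c')=s(c,c)+o(1)\le2\omega+o(1)$, which proves the proposition. ∎
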